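\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,esint,a4}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\one{\mathbf 1}
\def\dist{\operatorname{dist}}
\def\Re{\operatorname{Re}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1.} {\it #2}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\numberwithin{equation}{section}

\title{Spontaneous Singularities on the Free Interface\\ for Quasiconvex Bulk and Surface Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that minimal configurations of two-phase problems with bulk and surface energies can be singular when no load is applied. For every $1<p\le2$ and $d<1$ we give explicit smooth, uniformly strictly quasiconvex densities with $p$-growth on $2\times2$ matrices with the following property. For zero boundary displacement, every minimizer has unbounded gradient, and its interface has unbounded curvature, near each point of a set of Hausdorff dimension larger than $d$. The singularities persist under all small perturbations of the boundary displacement and of the densities.
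\end{abstract}

\section{Introduction and statements}

Two materials fill a bounded open set $\Omega\subset\R^n$, one of them occupying a set $E$ of finite perimeter. The energy of $u\in W^{1,p}(\Omega;\R^N)$ is
\begin{equation}\label{fun}
\mathcal F(u,E):=\int_\Omega\big(F(Du)+\one_EG(Du)\big)\,dx+P(E,\Omega).
\end{equation}
The densities $F,G\in C^2(\R^{N\times n})$ have $p$-growth and are uniformly strictly quasiconvex. This means that there are $L,\ell_0>0$ such that both $W=F$ and $W=G$ satisfy
\begin{gather}
0\le W(\xi)\le L(1+|\xi|^2)^{\frac p2},\tag{W1}\label{W1}\\
\int_\Omega\big(W(\xi+D\varphi)-W(\xi)\big)\,dx\ge\ell_0\int_\Omega(1+|\xi|^2+|D\varphi|^2)^{\frac{p-2}2}|D\varphi|^2\,dx\tag{W2}\label{W2}
\end{gather}
for all $\xi\in\R^{N\times n}$ and $\varphi\in C^1_c(\Omega;\R^N)$.

The scalar quadratic problem goes back to \cite{AB,Lin}. There the interface is regular outside a closed set of dimension less than $n-1$ \cite{DF,FJ}; for linear systems see \cite{AR}. For quasiconvex densities, H\"older continuity of $Du$ on an open set of full measure was obtained in \cite{CFP} for $p=2$. Carozza, Esposito and Lamberti treated $p\ge2$ in \cite{CEL1} and $1<p<2$ in \cite{CEL2}, allowing anisotropic surface energies. (In \cite{CEL2} the weight in \eqref{W2} is printed without $|\xi|^2$. This would force quadratic growth along rank-one lines, so we use the standard form of \cite{CFM}.) The regular set of \cite{CEL2} consists of points where the perimeter has zero density, so the behaviour at the interface is left open.

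For a single phase, singularities have to be produced by the data. With affine boundary values the affine map is the only minimizer, by \eqref{W2}. In the quadratic case, Campos Cordero and Kristensen \cite[Theorem C]{CCK} show that, if the Hessian is bounded and uniformly continuous, small Lipschitz perturbations of such values give a unique minimizer without singular points. We ask whether regularity for small data survives a free interface: \emph{are minimizers of \eqref{fun} regular, or at least Lipschitz, when the boundary displacement is small and surface tension keeps the interface almost flat?}

The answer is negative, already for $n=N=2$ and zero displacement. Let $\Omega=B_R\subset\R^2$, let $H_0$ be the upper half-plane, and consider the problem
\begin{equation}\label{P}\tag{P}
\min\Big\{\int_\Omega\big(F(Du)+\one_EG(Du)\big)+P(E,\overline\Omega):\ u\in g+W^{1,p}_0(\Omega;\R^2),\ E\setminus\Omega=H_0\setminus\Omega\Big\}.
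\end{equation}
We write $\br\xi=(1+|\xi|^2)^{1/2}$ and measure perturbations of the densities by
\[
\|W\|_*:=\sum_{j=0}^2\sup_\xi\,\br\xi^{j-p}|D^jW(\xi)|.
\]

\begin{Thm}\label{main}
Let $1<p\le2$, $0<d<1$ and $F_0(\xi)=\br\xi^p$. There exist an even function $G_0\in C^\infty(\R^{2\times2})$ with $\|G_0\|_*<\infty$, and $\varepsilon,R_0>0$, such that the following holds. If
\[
\|F-F_0\|_*+\|G-G_0\|_*\le\varepsilon,\qquad R\le R_0,\qquad\fint_{B_R}|Dg|^p\le\varepsilon,
\]
then $F$ and $G$ satisfy \eqref{W1}, \eqref{W2}, problem \eqref{P} has a solution, and every solution $(u,E)$ has these properties.
\begin{itemize}
\item[(i)] $\partial E\cap B_{R/4}$ is a $C^{1,1/4}$ graph, and $Du$ is locally H\"older continuous in $B_{R/4}\setminus\partial E$. It is smooth there if $F$ and $G$ are smooth.
\item[(ii)] There is a compact set $\Sigma\subset\partial E\cap B_{R/4}$ with $\dim_{\mathcal H}\Sigma>d$ such that, in every neighbourhood of every point of $\Sigma$, the map $u$ is not Lipschitz and the curve $\partial E$ is not of class $C^{1,1}$.
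\end{itemize}
\end{Thm}

\begin{Cor}\label{cor}
For all $n,N\ge2$, $1<p\le2$ and $d<n-1$ there are smooth densities satisfying \eqref{W1}, \eqref{W2} and a local minimizer of \eqref{fun} with a $C^1$ interface which is singular, in the sense of (ii), on a set of dimension larger than $d$.
\end{Cor}

Since $\Sigma$ lies on a curve, the range $d<1$ is optimal. Since $F_0$ and $G_0$ are even, $u=0$ is stress free in both phases, so no misfit is involved. By scaling, the smallness of $R$ only means that surface tension is large. Our phases have a large contrast, and we do not know whether the same phenomenon can occur under the closeness condition (H) of \cite{CEL2}.

The closest singular example we know is that of Guerra and Tione \cite{GT}: a Lipschitz map $\R^2\to\R^6$, singular at one point, which minimizes a one-phase polyconvex integral. For convex examples in dimension $n\ge3$ see \cite{MS,SY}, and for upper bounds on the dimension of one-phase singular sets see \cite{DKMS}. In these examples the integrand is built around a given map. Moreover, polyconvex functions with subquadratic growth are convex. In Theorem \ref{main} the minimizers are not explicit, and the conclusion holds for all of them and for an open set of data.

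The mechanism is the interfacial instability found by Biot \cite{Bi}. It is related to Agmon's condition and to quasiconvexity at the boundary \cite{BM,Gu}, and to the creases observed between soft solids \cite{JCHS}. Our density $G_0$ penalizes $\bar\partial u$ heavily, so that $\partial u$ is almost holomorphic in $E$. It also contains a small periodic function of $\partial u$, which makes the interface unstable unless $\partial u$ lies in a tiny disc around a point of a lattice. A blow-up argument bounds the oscillation of $Du$ at all scales (Section 3), while stability forces $\partial u$ to visit the discs near every point of the interface. Lemma \ref{key} shows that such a function is unbounded near a set of dimension close to one.

Subquadratic quasiconvex functions that are not convex were first constructed in \cite{Sv}, and the use of singular integrals in Lemma \ref{qc} is a known device, see \cite{IK}. Lemma \ref{key} is inspired by the boundary theory of Bloch functions \cite{Mak} and by the link between positive supersolutions and dimension \cite{Su}.

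\section{Preliminaries}

We identify $\R^2$ with $\C$ and write $z=x+iy$. A matrix acts by $\xi z=\xi_cz+\xi_a\bar z$, with $\xi_c,\xi_a\in\C$. Thus $|\xi|^2=2|\xi_c|^2+2|\xi_a|^2$, $(Du)_c=\partial u$, $(Du)_a=\bar\partial u$, and $|\xi_c|=|\xi_a|$ if $\xi$ has rank one. The Beurling transform $\mathcal B$ is bounded on $L^q(\C)$ for $1<q<\infty$, and $\bar\partial\mathcal B=\mathcal B\bar\partial=\partial$ (see \cite{AIM}).

Fix $s\in(\max\{d,\frac12\},1)$. The parameters are chosen in the following order: $\Gamma=\Gamma(p)$ in Step 2 of Section 4; $\beta=\beta(s)\in(0,1)$ in Lemma \ref{key}; then $\eta$ small; finally $\delta$ small, depending on $\eta$. We set
\[
K=\eta^{-60},\qquad T=\log(1/\eta),\qquad\tau=\eta^{\beta/7},\qquad\varepsilon=\delta^3,\qquad R_0=e^{-1/\delta}.
\]
The constants $c,C$, and those implicit in $\simeq$, depend only on $p$ and $s$, while $C_\eta$ may also depend on $\eta$. The symbol $o(1)$ refers to $\delta\to0$ with $\eta$ fixed.

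Let $\Lambda=\frac{1+i}2+\mathbb Z[i]$, and let $m_\eta$ be the standard radial mollifier supported in $\overline B_\eta$. Let $\psi$ be the $\mathbb Z[i]$-periodic solution of
\begin{equation}\label{psi}
\Delta\psi=\Gamma\Big(\sum_{a\in\Lambda}m_\eta(\cdot-a)-1\Big),\qquad\min\psi=0.
\end{equation}
It is a mollified Green function of the torus. Hence it is smooth and even, $0\le\psi\le CT$ and $|D^2\psi|\le C\eta^{-2}$. We define
\begin{gather}
\|\xi\|^2:=|\xi_c|^2+K|\xi_a|^2,\qquad\rho(\xi):=(1+\|\xi\|^2)^{1/2},\qquad k(\xi):=K\rho(\xi)^{p-2},\notag\\
G_0(\xi):=K\rho(\xi)^p+\Psi(\xi),\qquad\Psi(\xi):=\delta^2k(\xi)\,\psi(\xi_c/\delta).\label{G0}
\end{gather}
From now on $F,G$ are as in Theorem \ref{main}, and we put $W^-:=F$ and $W^+:=F+G-\Psi$. Direct computation shows that $G-\Psi$ is convex and comparable to $K\rho^p$, and that
\begin{gather}
\br\xi^{p-2}\le k(\xi)\le2K\br\xi^{p-2},\qquad|k(\xi)-k(A)|\le C_\eta k(A)|\xi-A|,\label{k}\\
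D^2W^+(\xi)\zeta\zeta\simeq D^2(G-\Psi)(\xi)\zeta\zeta\simeq k(\xi)\|\zeta\|^2,\qquad D^2W^-(\xi)\zeta\zeta\simeq\br\xi^{p-2}|\zeta|^2,\label{hess}\\
|D^2W^\pm(\xi)-D^2W^\pm(A)|\le C_\eta k(A)(|\xi-A|+\delta),\label{cont}\\
|D^2\Psi(\xi)\zeta\zeta-k(\xi)D^2\psi(\xi_c/\delta)\zeta_c\zeta_c|\le C_\eta\delta\,k(\xi)|\zeta|^2.\label{hPsi}
\end{gather}
The constants in \eqref{hess} depend only on $p$, and not on $\Gamma$.

\begin{Lem}\label{qc}
$F$ and $G$ satisfy \eqref{W1} and \eqref{W2}, and problem \eqref{P} has a solution.
\end{Lem}

\begin{proof}
Among the conditions, only \eqref{W2} for $G$ needs a proof. Fix $\xi$ and let $\omega(t)=(\rho(\xi)^2+t^2)^{(p-2)/2}t^2$. By \cite[Lemma 2.1]{AF2},
\begin{equation}\label{seg}
\int_0^1(1-t)\rho(\xi+t\zeta)^{p-2}\,dt\simeq(\rho(\xi)^2+\|\zeta\|^2)^{\frac{p-2}2}.
\end{equation}
Hence Taylor's formula, \eqref{hess} and \eqref{hPsi} give
\[
G(\xi+\zeta)-G(\xi)-DG(\xi)\zeta\ge K\big(c\,\omega(\|\zeta\|)-C\eta^{-2}\omega(|\zeta_c|)\big).
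\]
The function $\omega(t)/t^p$ is nondecreasing and $\omega(t)/t^2$ is nonincreasing. Marcinkiewicz interpolation for $\mathcal B$ between the exponents $(1+p)/2$ and $3$ therefore yields
\[
\int\omega(|\partial\varphi|)\le C\int\omega(|\bar\partial\varphi|)\le CK^{-1/2}\int\omega(\|D\varphi\|).
\]
Since $\eta^{-2}K^{-1/2}=\eta^{28}$, \eqref{W2} follows.

As $F\ge\frac12\br\xi^p$, there is a minimizing sequence with $u_j\rightharpoonup u$ in $W^{1,p}$ and $\sum_j|E_j\Delta E|<\infty$. For $j\ge m$ we have $E_j\supset\bigcap_{l\ge m}E_l$. We apply the semicontinuity theorem of \cite{AF1} for quasiconvex Carath\'eodory integrands with this fixed set, and let $m\to\infty$. The perimeter is also lower semicontinuous, so $(u,E)$ is a minimizer.
\end{proof}

Next we estimate solutions of the linearized problem. It is essential that the constant grows more slowly than any power of $K$.

\begin{Lem}\label{lin}
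Let $Q^\pm$ be quadratic forms with $Q^+(\zeta)\simeq\|\zeta\|^2$ and $Q^-(\zeta)\simeq\lambda|\zeta|^2$, where $K^{-C}\le\lambda\le C$. Let $H$ be a half-plane, and let $Q(z,\cdot)$ equal $Q^+$ in $H$ and $Q^-$ outside. If $v$ minimizes $\int_{B_{1/2}}Q(z,Dv)$ for its boundary values, then for every $\alpha>0$
\[
Q(z,\partial_xDv)+Q(z,\partial_yDv)\le C(\alpha)K^\alpha\int_{B_{1/2}}Q(\cdot,Dv)\qquad\text{in }B_{1/8}\setminus\partial H.
\]
\end{Lem}

\begin{proof}
The forms $Q^+/K$ and $Q^-/\lambda$ are bounded and satisfy the Legendre--Hadamard condition, uniformly in $K$. So the interior estimates and the Dirichlet boundary estimates for each of the two systems do not depend on $K$. By covering and scaling, it suffices to treat a minimizer in $B_1$ with zero mean and unit energy, and $H=H_0$; discs that miss $\partial H$ are simpler. We claim that for every $m$
\begin{equation}\label{Cm}
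\|Dv\|_{C^m(B^\pm_{1/8})}\le C(m)K^C,
\end{equation}
with an exponent $C$ independent of $m$. The lemma then follows, for large $m$, from the interpolation inequality
\[
\|DX\|_\infty\le C(m)\|X\|_{C^m}^{2/(m+1)}\|X\|_{L^2}^{1-2/(m+1)},
\]
applied to $X=(Q^\pm)^{1/2}Dv$, whose $L^2$ norm is at most $1$.

Let $v_0$ be the trace of $v$ on $\R$, multiplied by a cut-off function equal to $1$ on $(-\frac34,\frac34)$. Then $\|v_0\|_{H^{1/2}}\le K^C$. Let $\tilde v$ be the finite energy solution of the two Dirichlet problems in the half-planes with trace $v_0$. Let $\sigma$ be the jump of its conormal derivative, so that $\|\sigma\|_{H^{-1/2}}\le K^C$. The difference $v-\tilde v$ vanishes on $(-\frac34,\frac34)$, and the conormal derivative of $v$ has no jump. The Dirichlet estimates therefore give $\|\sigma\|_{C^m(-1/2,1/2)}\le C(m)K^C$.

By translation and dilation invariance, $\hat\sigma(t)=|t|M_{\operatorname{sgn}t}\hat v_0(t)$ for two Hermitian matrices $M_\pm$. For every trace $v_0$,
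\[
\langle\sigma,v_0\rangle=\int Q(z,D\tilde v)\ge K^{-C}\int|t||\hat v_0|^2,
\]
and so $|M_\pm^{-1}|\le K^C$. Thus $v_0'$ is a linear combination of $\sigma$ and its Hilbert transform, with matrix coefficients bounded by $K^C$. The Hilbert transform is bounded on Sobolev spaces and its kernel is smooth off the diagonal. Hence $\|v_0\|_{C^m(-1/4,1/4)}\le C(m)K^C$ for every $m$, and the Dirichlet estimates give \eqref{Cm}.
\end{proof}

The following lemma will produce the singular set.

\begin{Lem}\label{key}
There is $\beta=\beta(s)\in(0,1)$ such that the following holds for small $\eta$. Let $w:B_8^+\to\C$ be continuous in the open upper half-disc, with $|w(i/4)|\le\frac15$. Suppose that for each $z_0=x_0+ir$ with $|x_0|\le2$ and $0<r\le1$ there is a holomorphic function $h$ on $\mathcal R=\{|x-x_0|<2r,\ \eta^5r<y<2r\}$ such that
\begin{itemize}
\item[(a)] $|w-h|\le\eta^{15}$ in $\mathcal R$;
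\item[(b)] the oscillation of $h$ in $B_{r/2}(z_0)$ is at most $\eta^{-\beta}$;
\item[(c)] $\dist(h(z_1),\Lambda)\le2\eta$ for some $z_1\in\{|x-x_0|\le r,\ 2\eta^5r\le y\le r\}$.
\end{itemize}
Then there is a compact set $Z\subset[-1,1]$ with $\mathcal H^s(Z)>0$ such that $w$ is unbounded near every point of $Z$.
\end{Lem}

\begin{proof}
Harnack's inequality, used in a disc of radius $3r/4$ tangent to the lower side of $\mathcal R$ below $z_1$, gives
\begin{equation}\label{har}
\phi(z_1)\le C\eta^{-5}\phi(z_0)\qquad\text{for every harmonic }\phi\ge0\text{ in }\mathcal R.
\end{equation}
We define
\[
V:=\frac{\log_+\big(\dist(w,\Lambda)/4\eta\big)}{\log(1/4\eta)}\in[0,1),\qquad Z:=[-1,1]\cap\overline{\{V>0\}}.
\]
In Steps 1--3 we assume $\mathcal H^s(Z)=0$ and reach a contradiction.

\step1{A barrier.} Cover $Z$ by finitely many open intervals $I_j$, $j\ge1$, with $\sum|I_j|^s$ small. Let $\theta_j(z)\in(0,\pi)$ be the angle under which $I_j$ is seen from $z$. Let $\theta_0$ be the corresponding angle for $\R\setminus(-1,1)$. These functions are harmonic and $y|\nabla\theta_j|=\sin\theta_j$, so that
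\begin{equation}\label{sup}
y^2\Delta\theta_j^s=-s(1-s)\theta_j^{s-2}\sin^2\theta_j.
\end{equation}
Put $S=\sum_{j\ge0}\theta_j^s$. We have $\theta_0(i/4)<\frac12$, $\theta_j(i/4)\le4|I_j|$ and $\dist(w(i/4),\Lambda)\ge\frac12$. So we can arrange that $S(i/4)<\frac34<V(i/4)$.

The set $\{V\ge S\}$ lies in $\{\theta_0<1\}\subset B_1$. It cannot accumulate at a real point, because this point would lie in $Z$, where some $\theta_j$ tends to $\pi$. Hence $V/S$ attains a maximum larger than $1$ at some $z_0=x_0+ir\in B_1^+$. Thus $V(z_0)>0$, all $\theta_j(z_0)$ are less than $1$, and
\begin{equation}\label{max}
V\le V(z_0)\,S/S(z_0)\qquad\text{in }B_8^+.
\end{equation}
Let $h$ and $z_1$ correspond to $z_0$.

\step2{$V(z_0)\le C\eta^{14}$.} In $D=B_{r/8}(z_0)$ Harnack's inequality gives $\theta_j\simeq\theta_j(z_0)$ and $\theta_j\le\frac97$. By \eqref{sup} there is $\gamma=\gamma(s)>0$ with
\begin{equation}\label{mean}
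\fint_DS\le(1-2\gamma)S(z_0).
\end{equation}
Since $y|\nabla S|\le S$, we have $S\le(1-\gamma)S(z_0)$ on a disc $D'$ of radius $c\gamma r$ centred in $D$. By \eqref{max}, $\dist(w,\Lambda)\le(4\eta)^\gamma$ on $D'$. Hence $|h-a|\le C\eta^\gamma$ on $D'$ for a single $a\in\Lambda$.

By (b) and the two-constants theorem, $|h-a|\le C\eta^{\gamma'-\beta}$ on $D$, where $\gamma'=\gamma'(s)\in(0,1)$. We choose $\beta=\gamma'/2$. Then $a$ is the lattice point nearest to $w$ throughout $D$. The function $\log_+(|h-a|/4\eta)$ is subharmonic, so (a), \eqref{max} and \eqref{mean} give
\[
V(z_0)\le\fint_DV+\eta^{14}\le(1-2\gamma)V(z_0)+\eta^{14}.
\]

\step3{The contradiction.} In $\mathcal R$ we have $S\le C\eta^{-5}S(z_0)$, by Harnack's inequality in the half-plane. Hence $V\le C\eta^9$ and $\dist(w,\Lambda)\le4\eta+\eta^9$ in $\mathcal R$. By connectedness $|h-a|\le4\eta+2\eta^9$ in $\mathcal R$, while $|h(z_0)-a|\ge4\eta-\eta^{15}$ because $V(z_0)>0$. For a suitable real $t$, the harmonic function
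\[
\phi=4\eta+2\eta^9-\Re\big(e^{it}(h-a)\big)\ge0
\]
thus satisfies $\phi(z_0)\le3\eta^9$. By (c), $\phi(z_1)\ge2\eta$. This contradicts \eqref{har}, so $\mathcal H^s(Z)>0$.

\step4{Unboundedness.} Suppose that $w$ is bounded near $x_*\in Z$. Its cluster set $\mathcal C$ at $x_*$ is compact and connected, and contains a point at distance at least $4\eta$ from $\Lambda$. Let $\mathcal C_0=\{\zeta\in\mathcal C:\dist(\zeta,\Lambda)\le3\eta\}$. If $\Xi$ is entire and $|\Xi'|\le C$ within distance $1$ of $\mathcal C$, then
\begin{equation}\label{hull}
m:=\max_{\mathcal C}\Re\Xi\le\max_{\mathcal C_0}\Re\Xi+\eta^9.
\end{equation}
Indeed, let $z_0\to x_*$ along a sequence with $\Re\Xi(w(z_0))\to m$. The rectangles $\mathcal R$ shrink to $x_*$. So eventually $\phi=m+C\eta^{15}-\Re\Xi(h)$ is nonnegative in $\mathcal R$, with $\phi(z_0)\le C\eta^{15}$. By \eqref{har}, $\phi(z_1)\le C\eta^{10}$. Any limit point of $w(z_1)$ lies in $\mathcal C_0$ and proves \eqref{hull}. Rotating $\Xi$, we obtain the same inequality for $|\Xi|$.

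Let $\Lambda_0$ be the set of lattice points within $3\eta$ of $\mathcal C$, and let $a\in\Lambda_0$ have the largest real part. By \eqref{hull}, $\Re(\zeta-a)\le4\eta$ on $\mathcal C$. We may therefore take $\Xi=q(q-1)$, where $q=e^{2\pi(\zeta-a)}$. On $\mathcal C_0$ we have $|\Xi|\le e^{-2\pi}+C\eta$. On the line $\Re(\zeta-a)=-\frac12$ we have $|\Xi|\ge e^{-\pi}(1-e^{-\pi})>2e^{-2\pi}$. Hence the connected set $\mathcal C$ misses this line, and all points of $\Lambda_0$ have the same real part. In the same way they have the same imaginary part, so $\Lambda_0=\{a\}$. Now $\Xi=\zeta-a$ gives $|\zeta-a|<4\eta$ on $\mathcal C$, a contradiction.
\end{proof}

\subsection{Sets of almost minimal perimeter}

\begin{Lem}\label{flat}
Let $H$ be a half-plane with normal $\nu$. Suppose that $|(E\Delta H)\cap B_1|\le\lambda$, and that $P(E,B_1)\le P(E',B_1)+\mu$ whenever $E'\Delta E\Subset B_1$. If $\lambda$ and $\mu$ are small enough, there is a half-plane $H'$ with normal $\nu'$ such that
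\[
|(E\Delta H')\cap B_{1/4}|\le C\sqrt\mu,\qquad|\nu-\nu'|\le C(\lambda+\sqrt\mu).
\]
\end{Lem}

\begin{proof}
We may assume $H=\{y>b\}$ with $|b|\le1$. Gluing $H$ into $E$ across a suitable circle and using lower semicontinuity, we see that $|D\one_E|-|D\one_H|\rightharpoonup0$ in $B_1$ as $\lambda,\mu\to0$.

Let $J=(\frac7{16},\frac12)$ if $|b|<\frac38$, and $J=(\frac14,\frac5{16})$ otherwise. By slicing we find $\mathcal Q=(-a_1,a_1)\times(-a_2,a_2)$, with $a_1,a_2\in J$ and $P(E,\partial\mathcal Q)=0$, such that on each side the trace of $\one_E$ is $L^1$-close to $\one_H$ and has the same number of jumps, zero or one. So $E$ has on $\partial\mathcal Q$ the trace of a half-plane $H'$, where $H'=H$ if there are no jumps.

Since $D\one_E(\mathcal Q)=D\one_{H'}(\mathcal Q)$, comparison with $H'$ gives
\[
\frac12\int_{\partial^*E\cap\mathcal Q}|\nu_E-\nu'|^2\,d\mathcal H^1=P(E,\mathcal Q)-P(H',\mathcal Q)\le\mu.
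\]
Integrating $\one_E-\one_{H'}$ along lines parallel to $\partial H'$, we obtain
\begin{equation}\label{chord}
|(E\Delta H')\cap\mathcal Q|\le\operatorname{diam}\mathcal Q\int_{\partial^*E\cap\mathcal Q}|\nu_E-\nu'|\,d\mathcal H^1\le\operatorname{diam}\mathcal Q\,\sqrt{2\mu P(E,\mathcal Q)}.
\end{equation}
If $H'\ne H$, both boundary lines cross $\mathcal Q$ from left to right, and so $|\nu-\nu'|\le C|(H\Delta H')\cap\mathcal Q|$.
\end{proof}

We also use Tamanini's regularity and convergence theorem \cite{Ta}, in the following form.

\begin{Thm}\label{tam}
For every $\lambda>0$ there is $\mu>0$ with the following property. Suppose that $|(E\Delta H_0)\cap B_{50}|\le\mu$, and that $P(E,B_r(z))\le P(E',B_r(z))+\mu r^{3/2}$ whenever $z\in B_{50}$, $r\le1$ and $E'\Delta E\Subset B_r(z)$. Then $E$ coincides in $B_{25}$ with $\{y>f(x)\}$, where $f\in C^{1,1/4}$ and $\|f\|_{C^1}\le\lambda$.
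\end{Thm}

\section{Decay Estimates}

Let $(u,E)$ solve \eqref{P}. We compare $u$ with piecewise affine maps. An \emph{equilibrium} is a triple $\ell=(H,A^+,A^-)$, where $H$ is a half-plane with normal $\nu$ and
\[
A^+-A^-=a\otimes\nu\ \text{ for some }a\in\R^2,\qquad DW^+(A^+)\nu=DW^-(A^-)\nu.
\]
By strict convexity, $H$ and $A^+$ determine a unique $A^-$. We take the sign $+$ in $H$ and $-$ outside. The field $A(z)=A^\pm$ is then a gradient, and $DW^\pm(A^\pm)$ is divergence free. With $\kappa:=k(A^+)$ we have
\begin{equation}\label{eq}
c\rho(A^+)\le\rho(A^-)\le K^C\rho(A^+),\qquad K^{-C}\kappa\le\br{A^-}^{p-2}\le k(A^-)\le C\kappa.
\end{equation}
Indeed, $DW^+(A^+)(A^--A^+)=DF(A^-)(A^--A^+)$. The monotonicity of $DF$ gives $D(G-\Psi)(A^+)(A^--A^+)\ge0$, hence $(G-\Psi)(A^-)\ge(G-\Psi)(A^+)$, which is the first inequality. The second follows from
\[
F(A^-)-F(A^+)\le DW^+(A^+)(A^--A^+)\le CK^{3/2}\rho(A^+)^{p-1}|A^--A^+|.
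\]
The remaining ones follow from these and \eqref{k}.

We define the rescaled density and the excess by
\begin{gather*}
e_\ell(z,\zeta):=\frac{W^\pm(A^\pm+\delta\zeta)-W^\pm(A^\pm)-\delta DW^\pm(A^\pm)\zeta}{\kappa\delta^2},\\
U(B,\ell):=\fint_Be_\ell\Big(z,\frac{Du-A}\delta\Big).
\end{gather*}
By \eqref{hess}, \eqref{seg} and \eqref{eq}, $e_\ell$ is convex in $\zeta$ and comparable, with constants $C_\eta$, to $(1+\delta|\zeta|/\rho(A^+))^{p-2}|\zeta|^2$. In particular $e_\ell(\zeta+\zeta')\le C_\eta(e_\ell(\zeta)+e_\ell(\zeta'))$. The same computation gives
\begin{equation}\label{gr}
e_\ell\le C_\eta|\zeta|^2,\qquad|\zeta|^p\le C_\eta(1+e_\ell),\qquad\|\zeta\|^p\le C(1+e_\ell)\ \text{ in }H.
\end{equation}

We call a disc $B=B_r(z_0)\subset\Omega$ \emph{good} if there is an equilibrium with
\begin{equation}\label{good}
\rho(A^+)\le\log(1/r),\qquad|(E\Delta H)\cap B|\le r^{9/4},\qquad U(B,\ell)\le\tau^{-3}.
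\end{equation}
In a good disc $\fint_B\br{Du}^p\le C_\eta\log^2(1/r)$. The map $u$ minimizes an integral whose density lies between $\frac12\br\xi^p$ and $C_\eta\br\xi^p$. So $\br{Du}^p$ satisfies a reverse H\"older inequality with constants independent of $\delta$ \cite[Theorem 6.7]{Gi}. Consequently there is $\gamma_\eta>0$ such that, for every set $\mathcal N\subset B_{3r/4}(z_0)$ with $|\mathcal N|\le Cr^{9/4}$,
\begin{equation}\label{mis}
\frac1{r^2}\int_{\mathcal N}\big(\br{Du}+\rho(A^+)\big)^p\le C_\eta r^{\gamma_\eta}\log^2(1/r)=o(1)\,\kappa\delta^2.
\end{equation}
The last step is uniform because $r\le e^{-1/\delta}$, which gives $\kappa\delta^2\ge\log^{-3}(1/r)$.

The excess decays up to an error of order $T$, caused by $\Psi$. This is enough to propagate \eqref{good}.

\begin{Prop}\label{decay}
If $\eta$ and then $\delta$ are small enough, and $B_r(z_0)$ is good, then $B_{\tau r}(z_0)$ is good.
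\end{Prop}

\begin{proof}
Fix a small $\eta$. Suppose that the assertion fails for a sequence $\delta_j\to0$, with corresponding densities, minimizers $(u_j,E_j)$, radii $r_j$ and equilibria $\ell_j$.

\step1{Blow-up.} Rescale the discs to $B_1$, keeping the gradients unchanged, and write $e_j=e_{\ell_j}$. Let $v_j$ have zero mean and $Dv_j=(Du_j-A_j)/\delta_j$. We may assume that $\partial H_j$ meets $\overline B_1$. Along a subsequence, $H_j\to H$, and by \eqref{gr} $v_j\to v$ weakly in $W^{1,p}$. Since $p>1$ and $n=2$, the convergence is strong in $L^2$.

By \eqref{hess}, \eqref{cont} and \eqref{eq}, we may also assume that the two branches of $e_j$ converge in $C^1_{\rm loc}$ to forms $Q^\pm$ as in Lemma \ref{lin}. Finally, $e_j(z,Dv_j)\,dz\rightharpoonup\mu$ in $B_1$, with $\mu(B_1)\le\pi\tau^{-3}$. By convexity,
\[
\mu':=\mu-Q(z,Dv)\,dz\ge0.
\]

\step2{Comparison with the linear problem.} Choose $t\in(\frac12,\frac34)$ with $\mu(\partial B_t)=0$. Let $\bar v$ minimize $\int_{B_t}Q(z,D\bar v)$, with $\bar v=v$ outside $B_t$. For $t<t'<\frac34$ let $\chi$ be a cut-off function between $B_t$ and $B_{t'}$, and put $\tilde v_j=\chi\bar v+(1-\chi)v_j$.

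We compare $u_j$ with the map of gradient $A_j+\delta_jD\tilde v_j$, keeping $E_j$ fixed. Replacing $E_j$ by $H_j$ in the two energies costs $o(1)\kappa_j\delta_j^2$. For $u_j$ this is \eqref{mis}. For the competitor we also use that $X_j=|D\bar v|+|D\chi||v_j-v|$ converges in $L^2$ and that $(\delta_jX_j)^p\le\rho(A_j^+)^p+\kappa_j\delta_j^2X_j^2$. The linear terms in $e_j$ form a null Lagrangian. Moreover, by \eqref{k},
\[
0\le\Psi(A_j^++\delta_j\zeta)\le CT\kappa_j\delta_j^2(1+C_\eta\delta_j|\zeta|).
\]
Therefore
\[
\int_{B_{t'}}e_j(z,Dv_j)\le\int_{B_{t'}}e_j(z,D\tilde v_j)+CT+o(1).
\]
In the limit the annulus contributes at most $C_\eta\mu(\overline B_{t'}\setminus B_t)$ to the right-hand side. Letting $j\to\infty$ and then $t'\to t$, we get $\mu(B_t)\le\int_{B_t}Q(z,D\bar v)+CT$. By the minimality of $\bar v$, this reads
\begin{equation}\label{comp}
\mu'(B_t)+\int_{B_t}Q(z,Dv-D\bar v)\le CT.
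\end{equation}

If $\partial H$ meets $B_\tau$, let $Y^\pm$ be the two traces of $D\bar v$ at a point of $\partial H\cap B_\tau$. Otherwise let the relevant one of $Y^\pm$ be $D\bar v(0)$, and define the other by the following conditions, which then hold in both cases:
\begin{equation}\label{Y}
Y^+-Y^-=b\otimes\nu\ \text{ for some }b,\qquad DQ^+(Y^+)\nu=DQ^-(Y^-)\nu.
\end{equation}
Lemma \ref{lin} with $\alpha=\beta/420$, that is $K^\alpha=\tau^{-1}$, gives
\begin{equation}\label{dec}
Q(z,D\bar v-Y)\le C\tau^2\tau^{-1}\tau^{-3}=C\tau^{-2}\qquad\text{in }B_\tau.
\end{equation}

\step3{The new equilibrium.} Changing $E_j$ with $u_j$ fixed, we see that Lemma \ref{flat} applies with errors $r_j^{1/4}$ in measure and $C_\eta r_j\log^2(1/r_j)$ in perimeter. It provides half-planes $H_j'$ which, for large $j$, satisfy the second condition in \eqref{good} at radius $\tau r_j$. Moreover,
\begin{equation}\label{nu}
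|(H_j\Delta H_j')\cap B_\tau|+|\nu_j-\nu_j'|\le Cr_j^{1/4}.
\end{equation}
Let $\ell_j'$ be the equilibrium determined by $H_j'$ and $A_j'^+=A_j^++\delta_jY^+$. It satisfies the first condition in \eqref{good} at radius $\tau r_j$, and $\kappa_j'/\kappa_j\to1$.

Consider $\tilde A_j=A_j'^+-(a_j+\delta_jb)\otimes\nu_j'$. By \eqref{Y} and \eqref{nu},
\[
\tilde A_j=A_j^-+\delta_jY^-+o(\delta_j),\qquad\big(DW^+(A_j'^+)-DW^-(\tilde A_j)\big)\nu_j'=o(\kappa_j\delta_j).
\]
The function $W^-$ is convex, and $D^2W^-\ge\kappa_j/C_\eta$ within distance $1$ of $A_j^-$. Hence $A_j'^-=\tilde A_j+o(\delta_j)$, and $Y_j^\pm:=(A_j'^\pm-A_j^\pm)/\delta_j\to Y^\pm$.

\step4{Conclusion.} Outside $H_j\Delta H_j'$ we have the identity
\[
\frac{\kappa_j'}{\kappa_j}e_{\ell_j'}(z,Dv_j-Y_j)=e_j(z,Dv_j)-e_j(z,Y_j)-D_\zeta e_j(z,Y_j)(Dv_j-Y_j).
\]
The contribution of $H_j\Delta H_j'$ to the new excess is negligible, by \eqref{mis} and \eqref{nu}. Using \eqref{comp} and \eqref{dec}, we find
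\[
\limsup_jU(B_\tau,\ell_j')\le\frac1{\pi\tau^2}\Big(\mu'(\overline B_\tau)+\int_{B_\tau}Q(z,Dv-Y)\Big)\le CT\tau^{-2}.
\]
Since $\tau$ is a power of $\eta$ and $T=\log(1/\eta)$, this is less than $\tau^{-3}$. So the smaller discs are good for large $j$, a contradiction.
\end{proof}

\begin{Prop}\label{osc}
Every solution of \eqref{P} satisfies
\begin{equation}\label{ini}
|E\Delta H_0|\le C_\eta R^{5/2},\qquad\fint_\Omega\one_E\|Du\|^p\le CT\delta^p,\qquad\fint_\Omega|Du|^p\le C_\eta\delta^p.
\end{equation}
Moreover, for every $z_0\in B_{R/2}$ and $r\le R/8$ there is an equilibrium with $\rho(A^+)\le\log(1/r)$ and
\begin{equation}\label{bmo}
\frac1{r^2}\int_{B_r(z_0)\cap E}\|Du-A^+\|^p\le\tau^{-6}\delta^p,\qquad\frac1{r^2}\int_{B_r(z_0)\setminus E}|Du-A^-|^p\le C_\eta\delta^p.
\end{equation}
\end{Prop}

\begin{proof}
We have $P(E,\overline\Omega)\ge2R$. So comparison with $(g,H_0)$ gives $\fint_\Omega\br{Du}^p\le C_\eta$ and $P(E,\overline\Omega)\le2R+C_\eta R^2$. The first estimate follows as in \eqref{chord}.

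Define $\tilde e$ like $e_\ell$, but with $A^\pm=0$, $\kappa=K$ and $E$ in place of $H$. It satisfies \eqref{gr}. We have $|DW^\pm(0)|\le\delta^3$ and $0\le\Psi\le CTK\delta^2$, and $K\delta^2\tilde e(z,\xi/\delta)\le C_\eta|\xi|^p$. Hence comparison with $(g,E)$ gives $\fint_\Omega\tilde e(z,Du/\delta)\le CT$. This proves \eqref{ini}.

The equilibrium $\ell=(H_0,0,A^-)$ has $|A^-|\le C\delta^3$. So outside $E\Delta H_0$ the integrand of the excess differs from $\tilde e(z,Du/\delta)$ by at most $C_\eta\delta\br{Du}$. On $(E\Delta H_0)\cap B_{3R/4}$ we argue as in \eqref{mis}. Thus $U(B_{R/4}(z_0),\ell)\le CT$, and $B_{R/4}(z_0)$ is good.

By Proposition \ref{decay}, all the discs $B_{r_j}(z_0)$ with $r_j=\tau^jR/4$ are good. Choose $j$ with $\tau r_j<2r\le r_j$. By \eqref{gr} and \eqref{mis}, the first quantity in \eqref{bmo} is at most $(C\tau^{-5}+o(1))\delta^p$, and the second is at most $C_\eta\delta^p$.
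\end{proof}

\section{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
In view of Lemma \ref{qc}, it remains to prove (i) and (ii). We rescale $\Omega$ to $B_{100}$, keeping the gradients unchanged. This only puts a constant factor in front of the perimeter.

\step1{Proof of (i).} In the original variables, Proposition \ref{osc} shows that $E$ minimizes the perimeter in $B_r(z_0)$ up to an error $\int_{B_r(z_0)}G(Du)\le C_\eta r^2\log^2(1/r)$. After rescaling, Theorem \ref{tam} therefore applies with $\mu=o(1)$. Thus
\begin{equation}\label{graph}
E\cap B_{25}=\{y>f(x)\}\cap B_{25},\qquad f\in C^{1,1/4},\qquad\|f\|_{C^1}=o(1).
\end{equation}

Let $D\subset B_{25}\setminus\partial E$ be a disc of radius at most $1$. Let $b(D)$ be the BMO seminorm of $Du$ in $D$, and let $A$ be the mean of $Du$ in $D$. By \eqref{bmo} and the John--Nirenberg inequality, $b(D)\le C_\eta\delta$ and $\fint_D|Du-A|^4\le Cb(D)^4$.

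Set $\mathbb A=D^2W^+(A)/(Kk(A))$ if $D\subset E$, and $\mathbb A=D^2W^-(A)/\br A^{p-2}$ otherwise. This tensor is bounded and satisfies the Legendre--Hadamard condition, with constants depending only on $p$. By \eqref{k}--\eqref{hPsi}, the Euler--Lagrange system in $D$ reads
\[
\operatorname{div}(\mathbb ADu)=\operatorname{div}X,\qquad|X|\le\eta|Du-A|+C_\eta|Du-A|^2.
\]
Compare $u$ with the $\mathbb A$-harmonic map with the same boundary values. This bounds the mean oscillation of $Du$ on the concentric disc $\vartheta D$ by $C(\vartheta+\vartheta^{-1}(\eta+C_\eta\delta))b(D)$, which is at most $\frac12b(D)$ for a suitable $\vartheta=\vartheta(p)$. Applying this to all subdiscs we get $b(\frac\vartheta2D)\le\frac12b(D)$. By Campanato's criterion $Du$ is locally H\"older continuous. Schauder theory gives smoothness for smooth densities.

\step2{The second variation.} Let $z_*=x_0+if(x_0)$, with $|x_0|\le2$, and let $r\le1$. We claim that
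\begin{equation}\label{visit}
\mathcal N:=\{z\in E\cap B_r(z_*):\dist(\partial u/\delta,\Lambda)\le\eta\}\quad\text{satisfies}\quad|\mathcal N|\ge c\eta^4r^2.
\end{equation}
Translate and rescale so that $z_*=0$ and $r=1$. Let $\chi$ be a cut-off function between $B_{1/2}$ and $B_1$, and set
\[
\varphi(z)=\chi(z)\Big(i+\frac{x+i|y|}\eta\Big)^{-40}.
\]
In $H_0$ the second factor is holomorphic, so $K|\bar\partial\varphi|^2\le C\eta^{20}$ there. Its Dirichlet integral does not depend on $\eta$. Thus, with absolute constants,
\[
|D\varphi|\le\frac C\eta,\qquad\int_{H_0}\|D\varphi\|^2+\int_{\C\setminus H_0}|D\varphi|^2\le C,\qquad\int_{H_0}|\partial\varphi|^2\ge2c_0>0.
\]
The Hessians of $F$ and $G$ are bounded and continuous. So the second variations at $u$ in the directions $\varphi$ and $i\varphi$, with $E$ fixed, exist and are nonnegative. We add them, and use \eqref{hess}, \eqref{hPsi} and the identity $D^2\psi\,\zeta\zeta+D^2\psi\,(i\zeta)(i\zeta)=\Delta\psi\,|\zeta|^2$. With $\kappa$ given by Proposition \ref{osc}, we obtain
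\[
0\le\int_E\frac{k(Du)}\kappa\Big(C\|D\varphi\|^2+\Delta\psi\Big(\frac{\partial u}\delta\Big)|\partial\varphi|^2\Big)+C\int_{B_1\setminus E}\frac{k(Du)}\kappa|D\varphi|^2.
\]
By \eqref{k} and \eqref{bmo}, up to an error $o(1)$ we may replace $k(Du)/\kappa$ by $1$ in $E$, and by $k(A^-)/\kappa\le C$ outside. Taking \eqref{graph} into account, we get
\[
0\le C_0+\int_E\Delta\psi\Big(\frac{\partial u}\delta\Big)|\partial\varphi|^2\le C_0-\Gamma c_0+C\Gamma\eta^{-4}|\mathcal N|,
\]
where the second inequality is due to \eqref{psi}. The constant $C_0=C_0(p)$ does not depend on $\Gamma$. We choose $\Gamma=2C_0/c_0$, and \eqref{visit} follows.

\step3{Holomorphic approximation.} For $z=x+iy\in B_8^+$ define
\[
w(z):=\frac1\delta\fint_{B_{y/4}(z+if(x))}\partial u.
\]
We check (a)--(c) of Lemma \ref{key}. Given $z_0=x_0+ir$, let $z_*$ be as in Step 2 and $O=E\cap B_{5r}(z_*)$. Let $A^+$ be given by \eqref{bmo} for $B_{5r}(z_*)$. The function
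\[
h_0:=\delta^{-1}\big(\partial u-\mathcal B(\one_O(\bar\partial u-A^+_a))\big)
\]
is holomorphic in $O$. By \eqref{bmo} and the boundedness of $\mathcal B$ on $L^p$,
\begin{equation}\label{h0}
\frac1{r^2}\int_O\Big|\frac{\partial u}\delta-h_0\Big|\le C\tau^{-6}K^{-1/2}\le\eta^{29},\qquad\frac1{r^2}\int_O\Big|h_0-\frac{A_c^+}\delta\Big|\le C\tau^{-6}.
\end{equation}
Put $h(z)=h_0(z+if(x_0))$. By \eqref{graph}, $B_{3y/4}(z+if(x_0))\subset O$ for $z\in\mathcal R$. The mean value property, Cauchy's estimate and \eqref{h0} give
\[
|w(z)-h_0(z+if(x))|\le C\eta^{19},\qquad|h_0(z+if(x))-h(z)|=o(1)\qquad\text{in }\mathcal R.
\]
This proves (a). Property (b) follows from the second estimate in \eqref{h0}, since $C\tau^{-6}\le\eta^{-\beta}$.

The part of $E\cap B_r(z_*)$ below the line $y=f(x_0)+2\eta^5r$ has measure at most $C\eta^5r^2$. The subset of $O$ where $|\partial u/\delta-h_0|>\eta$ has measure at most $\eta^{28}r^2$. By \eqref{visit}, some point of $\mathcal N$ lies in neither set. This proves (c).

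\step4{The boundary condition.} We show that $|w(i/4)|\le\frac15$. Let $v=(u-g)/\delta$, extended by zero outside $\Omega$, and let $q=(1+p)/2$. We have $\|Dg/\delta\|_{L^p}=o(1)$. By \eqref{ini}, and H\"older's inequality on $H_0\setminus E$,
\[
\|\partial v\|_{L^q(H_0)}\le CT,\qquad\|\bar\partial v\|_{L^q(H_0)}\le CT\eta^{30}.
\]
The function $h_1=\partial v-\mathcal B(\one_{H_0}\bar\partial v)$ is holomorphic in $H_0$, and $\|h_1-\partial v\|_{L^q}\le CT\eta^{30}$. Hence $|h_1|\le CT$ in $\{y>\frac1{10}\}$. Since $v=0$ outside $\Omega$, also $|h_1|\le CT\eta^{30}$ in $B_1(102i)$. The two-constants theorem gives $|h_1|\le CT\eta^c$ in $B_{1/8}(i/4)$. Therefore $|w(i/4)|\le CT\eta^c+o(1)\le\frac15$.

Lemma \ref{key} now applies. The compact set $\Sigma=\{x+if(x):x\in Z\}$ has dimension at least $s>d$, and $Du$ is unbounded near each of its points.

\step5{The curvature.} Suppose that $f'$ is Lipschitz near some $x_*\in Z$. We show that $w$ is bounded near $x_*$, which is impossible. Let $x_0$ be close to $x_*$, let $r$ be small, and put $z_*=x_0+if(x_0)$. In this step $M$ denotes constants independent of $x_0$ and $r$.

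Let $\phi$ be a cut-off function between $(x_0-r,x_0+r)$ and $(x_0-2r,x_0+2r)$. Removing $\{0<y-f(x)<t\phi(x)\}$ from $E$ changes the perimeter by
\[
t\int\frac{f'\phi'}{\sqrt{1+f'^2}}\,dx+O(t^2)\le Mrt+O(t^2).
\]
Since $G\ge\br\xi^p$, minimality gives
\begin{equation}\label{layer}
\limsup_{t\to0^+}\frac1t\int_{\{|x-x_0|<r,\ 0<y-f(x)<t\}}\br{Du}^p\le Mr.
\end{equation}

Let $X$ be either $\operatorname{cof}Du$ or $D(F+G)(Du)$. Both fields are divergence free in $E\cap B_{25}$, and both are Lipschitz functions of $Du$. Put $\chi_r(z)=\chi((z-z_*)/r)$ and test with $\chi_r\min\{1,(y-f(x))/t\}$ in $E$. Letting $t\to0$ and using \eqref{layer}, we find $|\int_EXD\chi_r|\le Mr$.

The vector $m=r^{-1}\int_ED\chi_r$ satisfies $|m|\simeq1$, by \eqref{graph}. Let $A^+$ be given by \eqref{bmo} for $B_r(z_*)$. Since $D\Psi$ is bounded, the two choices of $X$ yield
\[
|A^+m^\perp|+|DW^+(A^+)m|\le M.
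\]
Splitting the scalar product along $m$ and $m^\perp$, we obtain
\[
W^+(A^+)-W^+(0)\le DW^+(A^+)A^+\le M\big(|A^+|+|DW^+(A^+)|\big)\le M\br{A^+}.
\]
As $p>1$, this gives $|A^+|\le M$. By \eqref{bmo}, $|w(x_0+ir/2)|\le M$, which is the required contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\xi'$ be the upper left $2\times2$ block of $\xi\in\R^{N\times n}$. Take $F(\xi)=\br\xi^p$ and $G(\xi)=G_0(\xi')+\lambda\br\xi^p$, with $\lambda>0$ small. By slicing, $G_0(\xi')$ is quasiconvex, so \eqref{W1} and \eqref{W2} hold.

Let $(u,E)$ solve \eqref{P} with $g=0$ and the densities $F_0$, $G_0+\lambda F_0$. Add $N-2$ zero components to $u$, and extend the pair to $B_{R/4}\times(0,1)^{n-2}$ independently of the last $n-2$ variables. Almost every planar slice of a compactly supported variation gives a competitor in \eqref{P}. Passing to $\xi'$ does not increase the densities, and the perimeter dominates the integral of the perimeters of the slices. Hence the extended pair is a local minimizer. It is singular on $\Sigma\times(0,1)^{n-2}$, whose dimension can be made arbitrarily close to $n-1$.
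\end{proof}

\end{document}
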